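# A Short Proof of the Soundness and Completeness of d-Separation and the Do-Calculus for Macro Queries in Summary Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In epidemiology and other fields that study dynamic systems, one often knows which processes affect which, but not with what delays. A summary causal graph (SCG) records this knowledge with one vertex per time series. Ferreira and Assaad showed that d-separation and the do-calculus are sound and complete in SCGs for macro queries, that is, queries about entire time series. The difficulty is that an SCG may be cyclic, whereas a full-time graph witnessing the failure of a rule must be acyclic. In this paper, we give a simpler proof based on one observation: a failure is always witnessed by a tree, and a tree fits inside a single time step. We first treat d-separation. Then we treat the three rules together, for any number of time points, assuming only Pearl's rules for acyclic graphs. Finally, we note that the non-identifiability criterion based on SC-Hedges has a counterexample on four vertices.

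## Introduction

Given an acyclic causal graph, d-separation (Pearl 1988) detects conditional independencies, and the do-calculus (Pearl 1995) rewrites interventional distributions in terms of observational ones. For time series, drawing such a graph requires the lag of every causal relation. A summary causal graph (SCG) asks for less. It merges each time series into one vertex, and so stands for many full-time graphs at once. This merging can create cycles.

Ferreira and Assaad (2025a) established that both tools still work for macro queries: a d-separation, or the condition of a rule, holds in an SCG if and only if it holds in every compatible full-time graph. This paper gives a new proof of that result, their Theorems 1–4, whose numbering we keep. We replace active paths by *links*, which are walks constrained only through the vertices and edges they may use. Soundness follows because a link remains a link when time indices are erased. Completeness follows because a graph with a link contains a tree with a link, and this tree can be copied into a time step. The construction of the tree also proves that links characterize d-connection. We therefore never turn active walks into active paths, reroute colliders, or compare the two levels' versions of the set $\mathbb X(\mathbb W)$ in Rule 3.

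We begin with the definitions. Next we prove the two theorems on d-separation, and then the two on the do-calculus, which we illustrate with a counterexample to the SC-Hedge criterion. We close with related works and limitations. The two auxiliary properties are proved in the Appendix.

## Summary Causal Graphs and Macro Queries

All graphs are finite and have directed edges $A\to B$ and bidirected edges $A\leftrightarrow B$. Loops and cycles are allowed unless stated otherwise. The edge $A\to B$ has its *tail* at $A$ and an *arrowhead* at $B$. A bidirected edge has two arrowheads and no tail.

A *walk* is a sequence of vertices together with edges joining consecutive ones, traversed in either direction. A *path* is a walk without repeated vertices. A *tree* is a graph that is connected and has no cycle, loop or parallel edges once arrowheads are ignored. We write $An(\mathbb R,\mathcal H)$ for the set of ancestors of a set $\mathbb R$ in a graph $\mathcal H$, including the vertices of $\mathbb R$ itself.

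Fix a finite set $\mathbb S$ of time series and integer times $t_0,\dots,t_{max}$.

**Definition 1 (Full-time acyclic directed mixed graph).** An *FT-ADMG* is a graph $\mathcal G$ on $\mathbb V=\{A_t\mid A\in\mathbb S,\ t_0\le t\le t_{max}\}$ with no loop, no directed cycle, and no directed edge going back in time.

These are the causal diagrams of discrete-time dynamic structural causal models. As usual, the bidirected edges account for all hidden confounding (Pearl 2009). Every FT-ADMG arises from such a model: let each variable be the sum of its parents, a private noise, and one shared noise for each incident bidirected edge, all noises being independent Gaussians.

**Definition 2 (Summary causal graph).** *Erasing time* sends $A_t$ to $A$, the edge $A_t\to B_{t'}$ to $A\to B$, and the edge $A_t\leftrightarrow B_{t'}$ to $A\leftrightarrow B$. The image $\mathcal G^s$ of an FT-ADMG $\mathcal G$ is its *SCG*, and $\mathcal G$ is *compatible* with $\mathcal G^s$. An edge within one series becomes a loop.

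For $\mathbb A\subseteq\mathbb S$, let $\mathbb V^{\mathbb A}=\{A_t\in\mathbb V\mid A\in\mathbb A\}$.

**Definition 3 (Macro query).** A conditional independency or a total effect is *macro* if every set of variables in it has the form $\mathbb V^{\mathbb A}$.

**Remarks**

- If $t_0=t_{max}$, an SCG is a copy of its only compatible FT-ADMG and there is nothing to prove. We therefore assume $t_0<t_{max}$. Stationarity is not assumed.
- The sets $\mathbb X,\mathbb Y,\mathbb U,\mathbb W$ in a query are pairwise disjoint. The Appendix explains why this costs no generality in Theorems 1 and 2.

## Identification of Macro Conditional Independencies

This section shows that a macro d-separation holds in an SCG exactly when it holds in all compatible FT-ADMGs. One definition serves for both kinds of graph.

**Definition 4 (d-separation).** An inner vertex of a path in $\mathcal H$ is a *collider* if both of its edges on the path have an arrowhead at it. The path is *$\mathbb W$-active* if every collider is in $An(\mathbb W,\mathcal H)$ and no other inner vertex is in $\mathbb W$. The sets $\mathbb X$ and $\mathbb Y$ are *d-connected* given $\mathbb W$ if a $\mathbb W$-active path joins them, and *d-separated* by $\mathbb W$ otherwise.

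We will work with a notion that does not mention colliders.

**Definition 5 (Link).** Let $\mathbb R\supseteq\mathbb W$. An *$\mathbb R$-link* in $\mathcal H$, from $\mathbb X$ to $\mathbb Y$ given $\mathbb W$, is a walk from $\mathbb X$ to $\mathbb Y$ such that

1. all its vertices are in $An(\mathbb R,\mathcal H)$, and
2. none of its edges has a tail in $\mathbb W$.

We omit $\mathbb X,\mathbb Y,\mathbb W$ when they are clear. A link in a subgraph, with ancestors computed in that subgraph, is also a link in the whole graph.

**Property 1 (Links and Trees).** *Let $\mathcal H$ be any graph, possibly cyclic.*

*(a) If $\mathcal H$ has an $\mathbb R$-link, then some subgraph of $\mathcal H$ that is a tree has an $\mathbb R$-link.*

*(b) $\mathbb X$ and $\mathbb Y$ are d-connected given $\mathbb W$ in $\mathcal H$ if and only if $\mathcal H$ has an $(\mathbb X\cup\mathbb Y\cup\mathbb W)$-link.*

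*Proof.* See the Appendix. ∎

Soundness now amounts to erasing time.

**Theorem 1 (Soundness of d-separation in SCGs).** *If $\mathbb W$ d-separates $\mathbb X$ and $\mathbb Y$ in an SCG $\mathcal G^s$, then $\mathbb V^{\mathbb W}$ d-separates $\mathbb V^{\mathbb X}$ and $\mathbb V^{\mathbb Y}$ in every compatible FT-ADMG $\mathcal G$.*

*Proof.* Erasing time sends walks to walks and directed walks to directed walks. For any $\mathbb R\supseteq\mathbb W$, it thus sends ancestors of $\mathbb V^{\mathbb R}$ to ancestors of $\mathbb R$. Moreover, an edge has a tail in $\mathbb V^{\mathbb W}$ exactly when its image has a tail in $\mathbb W$. So the image of a $\mathbb V^{\mathbb R}$-link is an $\mathbb R$-link. With $\mathbb R=\mathbb X\cup\mathbb Y\cup\mathbb W$, Property 1(b) shows that d-connection in $\mathcal G$ implies d-connection in $\mathcal G^s$. ∎

Completeness amounts to copying a tree.

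**Theorem 2 (Completeness of d-separation in SCGs).** *If $\mathbb X$ and $\mathbb Y$ are d-connected given $\mathbb W$ in an SCG $\mathcal G^s$, then $\mathbb V^{\mathbb X}$ and $\mathbb V^{\mathbb Y}$ are d-connected given $\mathbb V^{\mathbb W}$ in some compatible FT-ADMG.*

*Proof.* For a tree $\mathcal T\subseteq\mathcal G^s$, let $\mathcal G[\mathcal T]$ be the graph on $\mathbb V$ with the following edges:

- $A_t\to B_t$ (resp. $A_t\leftrightarrow B_t$) for every $t$ and every edge $A\to B$ (resp. $A\leftrightarrow B$) of $\mathcal T$;
- $A_t\to B_{t+1}$ (resp. $A_t\leftrightarrow B_{t+1}$) for every $t<t_{max}$ and every edge $A\to B$ (resp. $A\leftrightarrow B$) of $\mathcal G^s$.

No directed edge goes back in time. A directed cycle would therefore stay within one time step, whose edges form a tree, so there is none. Erasing time gives exactly $\mathcal G^s$. Hence $\mathcal G[\mathcal T]$ is a compatible FT-ADMG.

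Now let $\mathbb R=\mathbb X\cup\mathbb Y\cup\mathbb W$. By Property 1, some tree $\mathcal T\subseteq\mathcal G^s$ has an $\mathbb R$-link. The copy of $\mathcal T$ at time $t_0$ gives a $\mathbb V^{\mathbb R}$-link in $\mathcal G[\mathcal T]$, and Property 1(b) concludes. ∎

For example, consider the SCG with edges $X\to C\leftarrow Y$, $C\rightleftarrows D$ and $D\to W$, in which $X$ and $Y$ are d-connected given $W$. Deleting $D\to C$ leaves a suitable tree. The collider $C_{t_0}$ then has the descendant $W_{t_0}$, however short the time window is.

## Identification of Macro Total Effects

We now apply the same two arguments to the do-calculus. The mutilated graph $\mathcal H_{\overline{\mathbb A}\underline{\mathbb B}}$ is obtained from $\mathcal H$ by deleting the edges with an arrowhead in $\mathbb A$ or a tail in $\mathbb B$. Put $\mathbb Z=\mathbb U\cup\mathbb W$ and $\mathbb X(\mathbb W)=\mathbb X\setminus An(\mathbb W,\mathcal H_{\overline{\mathbb U}})$. A rule *applies* in $\mathcal H$ if $\mathbb Z$ d-separates $\mathbb X$ and $\mathbb Y$ in the graph listed below, and it *fails* otherwise.

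| Rule | Graph | Equality |
|---|---|---|
| 1 | $\mathcal H_{\overline{\mathbb U}}$ | $\Pr(y\mid do(u),x,w)=\Pr(y\mid do(u),w)$ |
| 2 | $\mathcal H_{\overline{\mathbb U}\underline{\mathbb X}}$ | $\Pr(y\mid do(u),do(x),w)=\Pr(y\mid do(u),x,w)$ |
| 3 | $\mathcal H_{\overline{\mathbb U\cup\mathbb X(\mathbb W)}}$ | $\Pr(y\mid do(u),do(x),w)=\Pr(y\mid do(u),w)$ |

Here $x,y,u,w$ are values of $\mathbb X,\mathbb Y,\mathbb U,\mathbb W$. For a rule in an SCG, the *corresponding rule* in a compatible FT-ADMG is the same rule for $\mathbb V^{\mathbb X},\mathbb V^{\mathbb Y},\mathbb V^{\mathbb U},\mathbb V^{\mathbb W}$. Both assert the same equality.

We use one external result, on which the original proof also rests (Pearl 1995, Theorem 3): *if a rule applies in the acyclic causal diagram of a structural causal model with a positive distribution, then its equality holds in that model.*

Rule 3 needs attention because, in an FT-ADMG, the set $\mathbb V^{\mathbb X}(\mathbb V^{\mathbb W})$ need not consist of entire time series. The next property eliminates this set.

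**Property 2 (Links for Rule 3).** *Let $\mathcal H$ be any graph and $\mathbb N=\mathbb X\setminus An(\mathbb W,\mathcal H)$. Then $\mathbb X$ and $\mathbb Y$ are d-connected given $\mathbb W$ in $\mathcal H_{\overline{\mathbb N}}$ if and only if $\mathcal H$ has a $(\mathbb Y\cup\mathbb W)$-link.*

*Proof.* See the Appendix. ∎

Define

$$\mathcal H^{(1)}=\mathcal H^{(3)}=\mathcal H_{\overline{\mathbb U}},\qquad \mathcal H^{(2)}=\mathcal H_{\overline{\mathbb U}\underline{\mathbb X}},\qquad \mathbb R_1=\mathbb R_2=\mathbb X\cup\mathbb Y\cup\mathbb Z,\qquad \mathbb R_3=\mathbb Y\cup\mathbb Z .$$

Then, in every graph $\mathcal H$,

$$\text{Rule } i \text{ fails in }\mathcal H\iff \mathcal H^{(i)}\text{ has an }\mathbb R_i\text{-link from }\mathbb X\text{ to }\mathbb Y\text{ given }\mathbb Z. \tag{1}$$

For $i=1,2$, this is Property 1(b). For $i=3$, it is Property 2 applied to $\mathcal H_{\overline{\mathbb U}}$ with conditioning set $\mathbb Z$. There $\mathbb N=\mathbb X(\mathbb W)$, because the vertices of $\mathbb U$ have no parents in $\mathcal H_{\overline{\mathbb U}}$.

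The mutilations left in (1) involve only entire time series. So if $\mathcal G$ is compatible with $\mathcal G^s$, and $\mathcal G^{(i)}$ is formed for the corresponding rule, then

$$\text{an edge of }\mathcal G\text{ is in }\mathcal G^{(i)}\iff\text{its image is in }(\mathcal G^s)^{(i)}. \tag{2}$$

**Theorem 3 (Soundness of the do-calculus).** *If a rule applies in an SCG $\mathcal G^s$, then the corresponding rule applies in every compatible FT-ADMG. Consequently, its equality holds in every model with SCG $\mathcal G^s$ and a positive distribution.*

*Proof.* Suppose Rule $i$ fails in a compatible $\mathcal G$. By (1), $\mathcal G^{(i)}$ has a $\mathbb V^{\mathbb R_i}$-link. By (2), erasing time sends $\mathcal G^{(i)}$ into $(\mathcal G^s)^{(i)}$. As in the proof of Theorem 1, it sends this link to an $\mathbb R_i$-link. By (1), Rule $i$ fails in $\mathcal G^s$. This proves the first assertion, and Pearl's theorem gives the second. ∎

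**Theorem 4 (Completeness of the do-calculus).** *If a rule fails in an SCG $\mathcal G^s$, then the corresponding rule fails in some compatible FT-ADMG.*

*Proof.* Suppose Rule $i$ fails in $\mathcal G^s$. By (1) and Property 1(a), some tree $\mathcal T\subseteq(\mathcal G^s)^{(i)}$ has an $\mathbb R_i$-link. View $\mathcal T$ as a subgraph of $\mathcal G^s$, and let $\mathcal G=\mathcal G[\mathcal T]$ be the compatible FT-ADMG from the proof of Theorem 2. By (2), the copy of $\mathcal T$ at time $t_0$ lies in $\mathcal G^{(i)}$, which therefore has a $\mathbb V^{\mathbb R_i}$-link. By (1), Rule $i$ fails in $\mathcal G$. ∎

The graph $\mathcal G[\mathcal T]$ is stationary and uses only lags 0 and 1. Theorems 2 and 4 thus remain true if only such FT-ADMGs are admitted.

### Strongly Connected Hedges: A Counterexample

Ferreira and Assaad (2025a, Theorem 5) also state that a macro total effect with an *SC-Hedge* is not identifiable. Theorems 1–4 do not depend on this statement. We leave it out because it does not hold in general.

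An SC-Hedge is a hedge (Shpitser and Pearl 2006) in the graph obtained by adding a bidirected edge between any two distinct vertices of the same strongly connected component. For the effect of $X$ on $Y$, it suffices that this graph have a subgraph $\mathcal F$ containing $X$ and $Y$ that is acyclic, is connected by its bidirected edges, and gives $Y$ no child and every other vertex exactly one. The hedge then consists of $\mathcal F$ and the single vertex $Y$.

Consider the SCG with edges

$$X\to Y,\qquad A\to Y,\qquad A\rightleftarrows B,\qquad X\leftrightarrow A,\qquad B\leftrightarrow Y .$$

The added edge is $A\leftrightarrow B$. The edges $X\to Y$, $B\to A\to Y$ and $X\leftrightarrow A\leftrightarrow B\leftrightarrow Y$ form such a subgraph $\mathcal F$, so there is an SC-Hedge.

However, the only edges of the SCG with no tail in $\{X,A,B\}$ are $X\leftrightarrow A$ and $B\leftrightarrow Y$, and they do not connect $X$ to $Y$. By (1) and Theorem 3, Rule 2 gives $\Pr(y\mid do(x),a,b)=\Pr(y\mid x,a,b)$. Since $X$ is not an ancestor of $\{A,B\}$, Rule 3 gives $\Pr(a,b\mid do(x))=\Pr(a,b)$. The macro total effect is therefore identified:

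$$\Pr(y\mid do(x))=\sum_{a,b}\Pr(y\mid x,a,b)\Pr(a,b).$$

## Related Works

Anand et al. (2023) extended d-separation and the do-calculus to acyclic cluster graphs. Theorems 1–4 are due to Ferreira and Assaad (2025a), as are the ideas of erasing time along a walk and of building a witness from lags 0 and 1. Their witness places only an active path at lag 0, so a collider may need many time steps to reach the conditioning set. Ferreira and Assaad (2025b) point out and remove this implicit assumption while extending the results to more general clusters. The original treatment of Rule 3 also takes the two mutilated graphs to be compatible, which they need not be. If the only edges are $Y_1\to X_1$ and $X_0\to W_0$, the mutilation deletes an edge of the FT-ADMG and none of the SCG. Neither issue arises with links. Ferreira and Assaad (2025c) study the different setting in which the underlying graph may itself be cyclic.

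The characterization of d-connection that we use is classical for directed acyclic graphs. There, Property 1(b) is the pruning test of Darwiche (2009, Theorem 4.1), a relative of the moralization criterion of Lauritzen et al. (1990). Reducing a d-connection in an acyclic graph to a singly connected subgraph is also a known device (Geiger and Pearl 1990; Meek 1995).

The closest work in method is that of Yvernes (2025) and Yvernes et al. (2025), who solve the broader problem of clusters of arbitrary prescribed sizes. Their connecting "structures of interest" are close to links, and the idea behind Property 2, handling Rule 3 by excluding $\mathbb X$ from the allowed roots, appears in Yvernes et al. (2025). They state the equivalence with d-connection for acyclic graphs, and their calculus uses two auxiliary graphs and an acyclicity test on each structure. The simplification here comes from the proof of Property 1, in which one construction, valid in cyclic graphs, gives both the equivalence and an acyclic witness.

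## Conclusion

We have derived the soundness and completeness of d-separation and the do-calculus in SCGs from two facts: erasing time preserves links, and a graph with a link contains a tree with a link.

Two limitations of the original theorems remain. First, completeness is rule by rule, and does not assert that every identifiable macro effect has a derivation in the SCG. The counterexample above shows that a characterization of identifiability cannot use SC-Hedges as currently defined. Second, the argument needs queries about entire time series, so it does not cover general micro queries.

## Appendix

**Proof of Property 1.** (a) For each vertex of $An(\mathbb R,\mathcal H)\setminus\mathbb R$, select the first edge of a shortest directed path from it to $\mathbb R$. Each selected edge leads strictly closer to $\mathbb R$, so the selected edges partition $An(\mathbb R,\mathcal H)$ into trees, which we call *basins*. A basin contains exactly one vertex of $\mathbb R$, its *root*, and all its edges point towards the root. No selected edge has a tail in $\mathbb W$, since $\mathbb W\subseteq\mathbb R$.

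Following the link gives a sequence of basins $\mathcal B_1,\dots,\mathcal B_k$ such that $\mathcal B_1$ meets $\mathbb X$, $\mathcal B_k$ meets $\mathbb Y$, and consecutive basins are joined by an edge with no tail in $\mathbb W$. Take a shortest sequence with these three properties. Its basins are distinct, so together with the $k-1$ joining edges they form a tree $\mathcal T$. Every vertex of $\mathcal T$ is an ancestor of $\mathbb R$ in $\mathcal T$, and no edge of $\mathcal T$ has a tail in $\mathbb W$. Any path of $\mathcal T$ from $\mathbb X$ to $\mathbb Y$ is thus an $\mathbb R$-link in $\mathcal T$.

(b) Let $\mathbb R=\mathbb X\cup\mathbb Y\cup\mathbb W$. On an active path from $\mathbb X$ to $\mathbb Y$, only colliders can be in $\mathbb W$, so no edge has a tail in $\mathbb W$. From any vertex of the path, following its directed edges forward as long as possible leads to a collider or an endpoint, and these are ancestors of $\mathbb R$. So the path is an $\mathbb R$-link.

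Conversely, given an $\mathbb R$-link, construct $\mathcal T$ as in (a). Every vertex of $\mathbb X\cup\mathbb Y$ is now a root. Hence the root of $\mathcal B_1$ is in $\mathbb X$, the root of $\mathcal B_k$ is in $\mathbb Y$, and, by minimality of $k$, the roots of the intermediate basins are in $\mathbb W$. Let $\pi$ be the path of $\mathcal T$ from the first root to the last. No edge of $\pi$ has a tail in $\mathbb W$, so only its colliders can be in $\mathbb W$. The parts of $\pi$ in $\mathcal B_1$ and $\mathcal B_k$ are directed towards its endpoints, so they contain no collider. Every collider thus lies in an intermediate basin and is an ancestor of $\mathbb W$. Hence $\pi$ is active. ∎

**Proof of Property 2.** Let $\mathbb A=An(\mathbb Y\cup\mathbb W,\mathcal H)$, and note that $\mathbb X\setminus\mathbb N\subseteq\mathbb A$.

Suppose $\mathbb X$ and $\mathbb Y$ are d-connected given $\mathbb W$ in $\mathcal H_{\overline{\mathbb N}}$. Property 1(b) gives an $(\mathbb X\cup\mathbb Y\cup\mathbb W)$-link in that graph, where no edge has an arrowhead in $\mathbb N$. A vertex of the link outside $\mathbb N$ is therefore an ancestor of $(\mathbb X\setminus\mathbb N)\cup\mathbb Y\cup\mathbb W$, so it is in $\mathbb A$. A vertex of the link inside $\mathbb N$ is a parent of the next vertex of the link, which is outside $\mathbb N$, so it is in $\mathbb A$ too. The link is thus a $(\mathbb Y\cup\mathbb W)$-link in $\mathcal H$.

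Conversely, suppose $\mathcal H$ has a $(\mathbb Y\cup\mathbb W)$-link. If $\mathbb N\cap\mathbb A=\emptyset$, all edges between vertices of $\mathbb A$ remain in $\mathcal H_{\overline{\mathbb N}}$. These include the link and the directed paths from its vertices to $\mathbb Y\cup\mathbb W$, so Property 1(b) gives the d-connection. Otherwise, some vertex of $\mathbb N$ is an ancestor of $\mathbb Y$. A shortest directed path from $\mathbb N$ to $\mathbb Y$ meets $\mathbb N$ only at its first vertex, so it remains in $\mathcal H_{\overline{\mathbb N}}$. It has no collider, and it avoids $\mathbb W$ by the definition of $\mathbb N$. Hence it is active. ∎

**Overlapping sets.** Theorems 1 and 2 also hold when Definition 4 is applied to sets that are not disjoint. If $\mathbb X$ meets $\mathbb Y$, a one-vertex path is active at both levels. Otherwise, in any graph, $\mathbb W$ can be replaced by $\mathbb W'=\mathbb W\setminus(\mathbb X\cup\mathbb Y)$ without affecting d-connection. A shortest $\mathbb W'$-active path from $\mathbb X$ to $\mathbb Y$ has no inner vertex in $\mathbb X\cup\mathbb Y$, so it is $\mathbb W$-active. Conversely, a $\mathbb W$-active path is an $(\mathbb X\cup\mathbb Y\cup\mathbb W')$-link given $\mathbb W'$, so Property 1(b) gives a $\mathbb W'$-active path.
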